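# $L^1$ AND TOTAL VARIATION MINIMIZATION RECOVER RANDOM IMAGES OF LOW DENSITY FROM UNMASKED FOURIER MAGNITUDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove exact and stable recovery for two regularized models of classical Fourier phase retrieval, without masks, oversampling or support information. The image lives on a periodic grid of $n$ pixels. It is a sum of about $k$ randomly placed copies of each of finitely many fixed shapes, with bounded random weights and with overlaps allowed. Suppose that $\mathrm{polylog}(n)\le k\le\rho_0 n$ for a small constant $\rho_0$. Then, with high probability, $k\,\mathrm{polylog}(n/k)$ random Fourier magnitudes make the image the unique global minimizer among all real images, up to trivial ambiguities. For the $L^1$ norm this covers point sources and all families of nonnegative shapes without a common convolution factor. For anisotropic total variation it covers boxes whose side lengths in each direction are coprime and not all one, and one-dimensional signals with random unit jumps. The results concern global minimizers and give no algorithm for finding them.

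**Key words.** Phase retrieval; Compressive sensing; Total variation; Nonnegativity; Crystallography; Stability.

**AMS subject classifications.** 49N45, 42A61, 60E15, 94A08, 94A12

## 1. Introduction.

Let $x$ be a real image on a periodic grid, whose Fourier magnitudes are known on a set $\Omega$ of frequencies. Regularized phase retrieval seeks $x$ through

$$\min_u\ \mathcal R(u),\qquad s.t.\quad |\hat u|=|\hat x|\ \text{ on }\Omega, \tag{1.1}$$

where $\mathcal R$ is typically the $L^1$ norm or the total variation (TV). Even if all $n$ frequencies are measured, the feasible set generically has dimension about $n/2$. The regularizer therefore has to supply all the phases.

The $L^1$ approach goes back to Moravec, Romberg and Baraniuk [14]; see also [13, 21]. TV was used for phase retrieval in [5]. Chang, Marchesini, Lou and Zeng [6] placed both in one penalized model, Reg-LSPR, and studied the convergence of their algorithm P³ALM to its critical points. Their experiments recover a sparse electron density from plain Fourier magnitudes. Their analysis leaves open whether a minimizer of the model has anything to do with the true image.

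Existing answers to this question rely on randomized sensing. For Gaussian measurements, $L^1$ minimization succeeds with $O(k\log(n/k))$ magnitudes of a $k$-sparse signal [19]. For random masks, see [10], and see [9] for the role of TV. Much less is known without masks.

- The argument of [14] goes through the autocorrelation and needs more than $k^2$ magnitudes.
- With an oversampled transform, Jaganathan, Oymak and Hassibi [11] prove generic uniqueness among sparse signals. They recover random signals of sparsity up to $n^{1/2-\epsilon}$, and robustly up to $n^{1/4-\epsilon}$.
- For the periodic problem, Bendory and Edidin [2] conjectured generic uniqueness among sparse signals up to density $1/2$. Stability for sparse periodic signals is studied in [22], and unions of intervals in [20].
- Barnett *et al.* [1] show that nonnegativity generically suffices when the autocorrelation has small support, and that the problem is often badly conditioned.

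To our knowledge, no published result shows that (1.1) succeeds for unmasked data once $k\gg\sqrt n$. The difficulty is that the competitors fill a ball of the regularizer. This ball has more entropy than the image, and for complete data the image is the only source of randomness. A direct union bound therefore fails.

Our contributions are the following.

1) We prove a phaseless counterpart of the theorem of Candès, Romberg and Tao [3] for random images built from a *rigid* family of shapes. The $L^1$ model is exact and Lipschitz stable with $k\,\mathrm{polylog}(n/k)$ random magnitudes, up to a small constant density $k/n$. No separation, sign condition or genericity of the weights is needed.

2) We prove the same for anisotropic TV and random sums of boxes with coprime side lengths, in every dimension. Both results give error bounds for the global minimizers of Reg-LSPR with noisy data.

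3) The main tool is a Gaussian fourth-moment (Wick) formula that holds uniformly over $L^1$-bounded competitors with moderate Fourier coefficients. It reduces (1.1) to a finite-dimensional problem about the shapes.

Section 2 states the results, Section 3 collects the estimates, and Section 4 proves the theorems. Section 5 concludes. The auxiliary proofs are in Appendix A.

## 2. Models and recovery guarantees.

### 2.1. Random images and measurements.

Let $G=\mathbb Z_N^d$ and $n=N^d$. For a character $\chi$ of $G$, put $\hat u(\chi)=\sum_t u(t)\overline{\chi(t)}$. The norms $\|\cdot\|_p$ are sums over $G$. The norms $\|\cdot\|_{L^p}$ use the uniform probability measure $\mu$ on the characters, so $\|\hat u\|_{L^2}=\|u\|_2$. We write

$$\tau_bu(t)=u(t-b),\qquad \check u(t)=u(-t),\qquad (u\star v)(b)=\langle u,\tau_bv\rangle=(u*\check v)(b).$$

The letter $g$ ranges over the trivial ambiguities $u\mapsto\pm\tau_bu$ and $u\mapsto\pm\tau_b\check u$.

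Let $a$ be a nonzero real random variable with $\mathbb Ea^2=1$ and $|a|\le M$. It may be constant. Let $\rho=k/n$. For $1\le j\le J$ and $t\in G$, let the variables $y_j(t)$ be independent, each distributed as $a$ with probability $\rho$ and equal to zero otherwise. Given nonzero, finitely supported real functions $w_1,\dots,w_J$ on $\mathbb Z^d$, called shapes, the image is

$$x=\sum_{j=1}^J w_j*y_j. \tag{2.1}$$

Each character belongs to $\Omega$ with probability $m/n$, independently of the others and of $x$. Set

$$\operatorname{res}(u)=\Big(\frac1m\sum_{\chi\in\Omega}\big(|\hat u(\chi)|-|\hat x(\chi)|\big)^2\Big)^{1/2}.$$

We work in the range

$$N\ge N_0,\qquad(\log n)^{C_0}\le k\le\rho_0n,\qquad k\log^{C_0}(n/k)\le m\le n, \tag{2.2}$$

and write $L_*=\sqrt k\,\log^{C_0}(n/k)$. Complete data ($m=n$) are allowed, and any fixed sampling ratio $m/n$ allows a positive density $k/n$.

### 2.2. Model with $L^1$ regularization.

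Some condition on the shapes is necessary. If $J=1$, $w_1\ge0$ and $a>0$, then $\check w_1*y_1$ has the same magnitudes and the same $L^1$ norm as $x$.

Denote the directional derivative of the $L^1$ norm at $w_j$ by

$$\mathcal N_j(h)=\langle\operatorname{sign}w_j,h\rangle+\sum_{t:\,w_j(t)=0}|h(t)|.$$

**Definition 1.** *The family $w=(w_j)$ is rigid if the following hold, where $h=(h_j)$ ranges over families of finitely supported real functions on $\mathbb Z^d$.*

*(R1) $\|w_j\star w_j\|_1=\|w_j\|_1^2$ for every $j$.*

*(R2) If $h_j\star h_l=w_j\star w_l$ for all $j,l$, then $h=\pm\tau_bw$ for some $b$.*

*(R3) If $h_j\star w_l+w_j\star h_l=0$ and $\mathcal N_j(h_j)\le0$ for all $j,l$, then $h=0$.*

**Theorem 1.** *Fix $d$, $M$ and a rigid family $w$. There are positive constants $C,C_0,\rho_0,N_0$ such that, under (2.2), with probability at least $1-n^{-2}$,*

$$\min_g\|u-gx\|_1\le C\big(\|u\|_1-\|x\|_1\big)+L_*\operatorname{res}(u)\qquad\text{for all }u\in\mathbb R^G. \tag{2.3}$$

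*In particular, the real solutions of (1.1) with $\mathcal R=\|\cdot\|_1$ are exactly the images $gx$.*

Let $D_iu=u-\tau_{e_i}u$. We call the indicator functions $\varphi_1,\dots,\varphi_J$ of axis-parallel boxes a *coprime family* if, in each direction, their side lengths have greatest common divisor one and are not all equal to one. An example is the family of all boxes with sides at most a fixed integer larger than one.

**Proposition 2.1.** *The following families are rigid:*

*(i) nonnegative shapes whose $z$-transforms have no common factor other than monomials, in particular the single shape $\delta_0$;*

*(ii) $(D_i\varphi_j)_{j\le J}$, for a coprime family of boxes and any direction $i$.*

The proof is in Appendix A.1. The $L^1$ norm of a nonnegative image is its magnitude at frequency zero, which gives the following consequence.

**Corollary 2.1.** *In case (i) with $a>0$, on the event of Theorem 1, every $u\ge0$ having the magnitudes of $x$ on $\Omega$ and at frequency zero is a translate of $x$ or of $\check x$.*

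### 2.3. Model with total variation regularization.

Let $\mathrm{TV}(u)=\sum_i\|D_iu\|_1$.

**Theorem 2.** *Let $x$ be one of the following:*

*(i) $x=\sum_j\varphi_j*y_j$, for a fixed coprime family of boxes;*

*(ii) $d=1$ and $D_1x=y_1$, where $a$ is uniform on $\{\pm1\}$ and $y_1$ is conditioned to have sum zero.*

*There are positive constants $C,C_0,\rho_0,N_0$, depending only on $d$, $M$ and the boxes, such that, under (2.2), with probability at least $1-n^{-2}$,*

$$\min_g\mathrm{TV}(u-gx)\le C\big(\mathrm{TV}(u)-\mathrm{TV}(x)\big)+L_*\operatorname{res}(u)\qquad\text{for all }u\in\mathbb R^G. \tag{2.4}$$

*In particular, every real solution of (1.1) with $\mathcal R=\mathrm{TV}$ equals some $gx$ plus a constant.*

### 2.4. Noisy measurements.

Let $\mathcal Au=m^{-1/2}\hat u|_\Omega$. With the amplitude metric, the Reg-LSPR model of [6] is

$$\min_{u\in\mathbb R^G,\ z}\ \lambda\mathcal R(u)+\frac\sigma2\|z-\mathcal Au\|^2+\frac12\big\||z|-\sqrt f\big\|^2. \tag{2.5}$$

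**Corollary 2.2.** *Suppose that (2.3) or (2.4) holds, and let $\mathcal R$ be the corresponding regularizer. Let $\|\sqrt f-|\mathcal Ax|\|\le\Delta$ with $\Delta>0$, and take $\lambda=\frac{\sigma}{1+\sigma}\Delta/L_*$. Then every global minimizer of (2.5) satisfies*

$$\min_g\mathcal R(u-gx)\le C'L_*\Delta,$$

*where $C'$ depends only on $C$.*

*Proof.* Minimizing over $z$ leaves $\lambda\mathcal R(u)+\frac{\sigma}{2(1+\sigma)}r^2$, where $r=\||\mathcal Au|-\sqrt f\|$. Comparison with $x$ gives $\mathcal R(u)-\mathcal R(x)\le L_*(\Delta^2-r^2)/(2\Delta)$. Insert this and $\operatorname{res}(u)\le r+\Delta$ in (2.3) or (2.4), and maximize over $r$. ∎

## 3. Key estimates.

From now on we divide $y_j$, $x$ and $u$ by $\sqrt k$, which does not affect (2.3) or (2.4). The constants $C$, $c$ and those in $O(\cdot)$ depend only on $d,M,w$. "With high probability" means outside an event of probability $O(n^{-4})$. Put $\bar a=\mathbb E|a|\in[1/M,1]$ and

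$$\ell=\log(n/k),\quad R=\ell^{65},\quad\varepsilon=\ell^{-\alpha},\quad\eta=(\varepsilon/R^4)^4,\quad\gamma=\eta^3,\quad\nu=\gamma^{40}.$$

The large constant $\alpha$ is fixed in Section 4.1. We then choose $C_0$, and finally $\rho_0$ and $N_0$, so that

$$\rho+\frac{\log n}k\le\nu,\qquad k\ge(\log n)^{16},\qquad m\ge k\nu^{-6}. \tag{3.1}$$

Since $\rho_0$ is chosen after the exponents, we may assume that $\ell$ is large and that $\rho$ is smaller than any fixed power of $1/\ell$.

The first lemma is a quantitative form of rigidity for functions on $G$.

**Lemma 3.1 (Stable rigidity).** *Let $w$ be rigid and $N$ large.*

*(i) If $\|h_j\star w_l+w_j\star h_l\|_\infty\le\Delta$ for all $j,l$, and $\sum_j\mathcal N_j(h_j)\le\Delta$, then $\sum_j\|h_j\|_1\le C\Delta$.*

*(ii) Let $\Delta\le c$. Suppose that $\|p_j\star p_l+q_l\star q_j-w_j\star w_l\|_\infty\le\Delta$ for all $j,l$, and that $\sum_j(\|p_j\|_1+\|q_j\|_1-\|w_j\|_1)\le\Delta$. Then $(p,q)$ is within $L^1$ distance $C\Delta$ of some $(\pm\tau_bw,0)$ or $(0,\pm\tau_b\check w)$.*

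See Appendix A.2. Let $\mathcal D$ be the indexed collection of the $2Jn$ vectors $\tau_by_j$ and $\tau_b\check y_j$.

**Lemma 3.2 (Random locations).** *With high probability, the following hold for every $y\in\mathcal D$.*

*(i) $|\operatorname{supp}y|\le2k$, $\|y\|_2^2=1+O(\sqrt\nu)$ and $\|y\|_1=(\bar a+O(\sqrt\nu))\sqrt k$.*

*(ii) The support of $y$ meets that of any other member of $\mathcal D$ in at most $C\nu k$ points.*

*(iii) $\mu\{\chi\ne1:|\hat y(\chi)|>L\}\le\rho L^{-100}$ for all $L\ge\ell^2$. Hence $\|\hat y1_{\chi\ne1}\|_{L^8}\le2\ell^2$.*

*(iv) $\|h1_{\operatorname{supp}y}\|_1\le\rho\|h\|_1+C\ell^2\sqrt k\,\|\hat h\|_{L^{4/3}}$ for all $h\in\mathbb R^G$.*

See Appendix A.3. We work on this event throughout. In particular, the Gram matrix of $\mathcal D$ differs entrywise from the identity by $O(\sqrt\nu)$.

We write a competitor $u\neq x$ as

$$u=x+\theta v,\qquad\theta>0,\qquad\|v\|_1=\sqrt k,\qquad e=\frac{|\hat u|-|\hat x|}{\theta}. \tag{3.2}$$

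**Lemma 3.3 (From samples to all frequencies).** *With high probability, every $u$ as in (3.2) with $\operatorname{res}(u)\le\nu\theta$ satisfies $\|e\|_{L^{5/3}}\le C\nu$.*

**Lemma 3.4 (Removal of spectral peaks).** *There is a deterministic family $\mathcal F$ of sets of characters, with $\log|\mathcal F|\le\eta k$, such that each $A\in\mathcal F$ is closed under conjugation, contains the trivial character, and has $\mu(A)\le\nu$. With high probability, whenever (3.2) and the conclusion of Lemma 3.3 hold, some $A\in\mathcal F$, with complement $B$, satisfies*

$$\|\hat v1_B\|_{L^8}\le2\ell^{64},\qquad\|\hat v1_A\|_{L^{4/3}}\le\nu^{3/4}.$$

These are proved in Appendices A.4 and A.5.

Fix $A\in\mathcal F$ with complement $B$, and write $v_A,v_B$ for the Fourier projections of a vector $v$. With $C_1=1+6\sum_j\|w_j\|_1$, call $v\in\mathbb R^G$ *admissible* if

$$\|v\|_1\le C_1\sqrt k,\qquad\|\hat v1_B\|_{L^8}\le R,\qquad\|\hat v1_A\|_{L^{4/3}}\le R\nu^{1/4}.$$

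Translations and reflections preserve admissibility. Lemma 3.2 and Hölder's inequality give $\|y_A\|_2\le3\ell^2\nu^{1/4}$ for $y\in\mathcal D$. In particular, $x$ is admissible.

**Lemma 3.5 (Localization).** *Let $v$ be admissible, and let $\mathcal I\subset\mathcal D$ have at most $\gamma^{-2}$ members. Let $S_*$ be the set of points lying in two or more of their supports, and put $S_y=\operatorname{supp}y\setminus S_*$. Then, for $y\in\mathcal I$,*

$$\|v_A1_{\operatorname{supp}y}\|_1+\|v1_{S_*}\|_1+\|v_B1_{S_*}\|_1=O(\gamma^7\sqrt k),\qquad\|y1_{S_y}\|_1=(\bar a+O(\gamma^7))\sqrt k.$$

*Moreover, $\sum_{y\in\mathcal I}|\langle v_B,y\rangle|\le C$.*

See Appendix A.6. For any vector $y$, put $c_y[v]=v_B\star y$. For $y\in\{y_j,\check y_j\}$, let $p_y[v]$ be obtained from $c_y[v]$ by deleting the entries of modulus less than $\gamma$. We call

$$p_j=p_{y_j}[v],\qquad q_j=p_{\check y_j}[v]$$

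the *coefficients* of $v$. By Lemma 3.5, they have $O(1/\gamma)$ nonzero entries and

$$\sum_j\big(\|p_j\|_1+\|q_j\|_1\big)\le C. \tag{3.3}$$

The coefficients of $x$ satisfy $\|p_j-w_j\|_1=O(\gamma^9)$ and $q_j=0$.

The next lemma is the main step. It holds although $v$ and $v'$ may depend arbitrarily on the image.

**Lemma 3.6 (Uniform Wick formula).** *With high probability, for all $A\in\mathcal F$, all admissible $v,v'$, and all $y,y'\in\{y_j,\check y_j:j\le J\}$,*

$$\int_B\overline{\hat y}\,\hat y'\,\hat v\,\overline{\hat v'}\,d\mu=\langle y,y'\rangle\langle v_B,v'_B\rangle+\langle p_y[v],p_{y'}[v']\rangle+\langle p_{\check y'}[v],p_{\check y}[v']\rangle+O(\varepsilon). \tag{3.4}$$

The proof, in Appendix A.7, is a compression argument. If (3.4) failed, a very short description of $v$ and $v'$, together with half of the random locations, would predict too many of the other locations.

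Let $(p,q)$ and $(p',q')$ be the coefficients of $v$ and $v'$. Replacing $v'$ by $\tau_bv'$ in (3.4) gives, uniformly in $b\in G$,

$$\int_B(\overline{\hat y_j}\hat y_l-\delta_{jl})\,\hat v\,\overline{\hat v'}\,\chi(b)\,d\mu=(p_j\star p'_l+q_l\star q'_j)(b)+O(\varepsilon). \tag{3.5}$$

## 4. Recovery analysis.

### 4.1. Proof of Theorem 1.

We work on the events of Section 3. Let $\delta\le1/2$ be a small constant depending only on $d,M,w$. We claim that no $u$ satisfies

$$\theta\sqrt k:=\min_g\|u-gx\|_1>0,\qquad\|u\|_1-\|x\|_1\le\delta\theta\sqrt k,\qquad\operatorname{res}(u)\le\nu\theta. \tag{4.1}$$

Since always $\|u\|_1-\|x\|_1\ge-\theta\sqrt k$, the claim implies

$$\theta\sqrt k\le\delta^{-1}(\|u\|_1-\|x\|_1)+(1+\delta^{-1})\nu^{-1}\sqrt k\operatorname{res}(u),$$

which gives (2.3).

Suppose that (4.1) holds. After applying a trivial ambiguity to $u$, we have (3.2). From $\theta\sqrt k\le2\|x\|_1+\delta\theta\sqrt k$ we get $\theta\le C$ and $\|u\|_1\le C_1\sqrt k$. Lemmas 3.3 and 3.4 provide $A\in\mathcal F$ for which $v$, $x$ and $u$ are all admissible.

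We have $|\hat u|^2-|\hat x|^2=\theta e(|\hat u|+|\hat x|)$ and $\frac35+\frac38<1$. Hölder's inequality therefore gives

$$\Big|\int_B(|\hat u|^2-|\hat x|^2)F_1F_2\,d\mu\Big|\le C\theta\nu R^3\qquad\text{whenever }\|F_i1_B\|_{L^8}\le R. \tag{4.2}$$

**Case 1: $\theta\ge\varepsilon^{1/7}$.** Let $(p,q)$ be the coefficients of $u$. Apply (3.5) to the pairs $(u,u)$ and $(x,x)$. By (4.2),

$$\|p_j\star p_l+q_l\star q_j-w_j\star w_l\|_\infty=O(\varepsilon). \tag{4.3}$$

Put $T=\sum_j(p_j*y_j+q_j*\check y_j)$. By (4.2) and near orthonormality, $\|u_B\|_2^2=\sum_j\|w_j\|_2^2+O(\gamma)$. Evaluating (4.3) at the origin with $j=l$, we obtain

$$\|u_B-T\|_2^2=\|u_B\|_2^2-\sum_j(\|p_j\|_2^2+\|q_j\|_2^2)+O(\gamma)=O(\varepsilon). \tag{4.4}$$

Let $(p',q')$ retain the $O(\varepsilon^{-1/3})$ entries of $(p,q)$ of modulus at least $\varepsilon^{1/3}$. By (3.3), it satisfies (4.3) with error $O(\varepsilon^{1/3})$.

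Apply Lemma 3.5 to all members of $\mathcal D$ that occur in $T$. On $S_y$, the function $T$ equals $y$ times its coefficient. The sets $S_y$ of the retained members are disjoint and contain $O(\varepsilon^{-1/3}k)$ points. Summing $|u|$ over them, and using (4.4) with Cauchy–Schwarz, gives

$$\|u\|_1\ge\bar a\sqrt k\sum_j(\|p'_j\|_1+\|q'_j\|_1)-C\varepsilon^{1/3}\sqrt k.$$

On the other hand, $\|x\|_1\le(\bar a+O(\sqrt\nu))\sqrt k\sum_j\|w_j\|_1$. By (4.1), Lemma 3.1(ii) applies to $(p',q')$ with $\Delta=C(\delta\theta+\varepsilon^{1/3})$.

The discarded coefficients have Euclidean norm $O(\varepsilon^{1/6})$. Hence $\|u_B-gx\|_2\le C(\delta\theta+\varepsilon^{1/6})$ for some $g$. The set $S=\operatorname{supp}gx$ is covered by the supports of $O(1)$ members of $\mathcal D$. Using Lemma 3.5 for $u_A$, we conclude that

$$\theta\sqrt k\le\|u-gx\|_1\le\|u\|_1-\|x\|_1+2\|(u-gx)1_S\|_1\le C(\delta\theta+\varepsilon^{1/6})\sqrt k.$$

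For small $\delta$ and large $\ell$, this contradicts $\theta\ge\varepsilon^{1/7}$.

**Case 2: $\theta<\varepsilon^{1/7}$.** Now let $(p,q)$ be the coefficients of $v$, and put

$$\zeta=2\Re(\overline{\hat x}\hat v)=\theta^{-1}(|\hat u|^2-|\hat x|^2)-\theta|\hat v|^2.$$

For $F_1,F_2$ as in (4.2) and $\alpha$ large,

$$\Big|\int_B\zeta F_1F_2\,d\mu\Big|\le C\nu R^3+\theta R^4\le\varepsilon^{1/8}. \tag{4.5}$$

Adding (3.5) for the pairs $(v,x)$ and $(x,v)$ gives

$$\|p_j\star w_l+w_j\star p_l\|_\infty=O(\varepsilon^{1/8}). \tag{4.6}$$

We next show that $v^\perp=v_B-\sum_jp_j*y_j$ is small. Put

$$W^2=\sum_j|\hat w_j|^2,\qquad P=\sum_j\check w_j*p_j,\qquad P'=\sum_jw_j*q_j.$$

By summing over translates, (3.4) remains valid when $v$ and $v'$ are convolved with fixed filters and their coefficients are convolved with the same filters. Let $v_j=\check w_j*v$. Apply this form of (3.4) to $(y_j,y_l,v_j,v_l)$ and to $(y_j,\check y_l,v_j,\check v_l)$, and sum over $j,l$:

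$$\int_B|\hat x|^2|\hat v|^2d\mu=\int_BW^2|\hat v|^2d\mu+\|P\|_2^2+\|P'\|_2^2+O(\varepsilon),$$

$$\int_B\overline{\hat x}^{\,2}\hat v^2\,d\mu=2\int\hat P^2d\mu+O(\varepsilon).$$

The left sides add up to $\int_B\zeta\,\overline{\hat x}\hat v\,d\mu$, which is $O(\varepsilon^{1/8})$ by (4.5). Therefore

$$\int_BW^2|\hat v|^2d\mu\le\|P\|_2^2+C\varepsilon^{1/8}\le\int W^2\sum_j|\hat p_j|^2d\mu+C\varepsilon^{1/8}.$$

By (3.3) and near orthonormality,

$$v^\perp\star v^\perp=v_B\star v_B-\sum_jp_j\star p_j+O(\gamma)$$

pointwise. Since $W^2$ is a fixed trigonometric polynomial, it follows that $\int W^2|\widehat{v^\perp}|^2d\mu\le C\varepsilon^{1/8}$.

A fixed nonzero trigonometric polynomial has modulus at most $s$ on a set of Lebesgue measure $O(s^c)$. (Factor it in one variable and induct on $d$.) It is also Lipschitz, so $\mu\{W\le s\}\le C(s+1/N)^c$. Moreover, $\|\widehat{v^\perp}1_{\chi\ne1}\|_{L^4}\le CR$ and $|\widehat{v^\perp}(1)|\le C\sqrt k$. Taking $s=\varepsilon^{1/32}$, we get

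$$\|v^\perp\|_2^2\le C\varepsilon^{1/16}+CR^2(\varepsilon^{1/32}+1/N)^{c/2}+C\rho\le\ell^{-2}. \tag{4.7}$$

The last inequality holds for $\alpha$ large, because $1/N\le\rho^{1/d}$. This fixes $\alpha$.

Let $p'_j$ retain the entries of $p_j$ that lie in $\operatorname{supp}w_j$ or have modulus at least $1/\ell$. There are $O(\ell)$ of them, and $p'$ satisfies (4.6) with error $O(1/\ell)$.

Define $\psi(t)=|v(t)|$ where $x(t)=0$, and $\psi(t)=v(t)\operatorname{sign}x(t)$ elsewhere. Convexity and (4.1) give

$$\sum_t\psi(t)\le\delta\sqrt k.$$

Apply Lemma 3.5 to the members $\tau_by_j$ with $b\in\operatorname{supp}p_j\cup\operatorname{supp}w_j$. Among them, consider those $y=\tau_by_j$ with $b\in\operatorname{supp}p'_j\cup\operatorname{supp}w_j$. On each such $S_y$ we have $x=w_j(b)y$. By (4.7), we also have $v=p'_j(b)y$ there, up to an error of total $L^1$ norm $O(\sqrt{k/\ell})$. Outside these sets and $S_*$, we have $x=0$ and hence $\psi\ge0$. Thus

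$$\sum_t\psi(t)\ge\bar a\sqrt k\sum_j\mathcal N_j(p'_j)-C\sqrt{k/\ell}.$$

Lemma 3.1(i) now gives $\sum_j\|p'_j\|_1\le C(\delta+\ell^{-1/2})$. The same approximation of $v$ then bounds $\|v1_{\operatorname{supp}x}\|_1$ by $C(\delta+\ell^{-1/2})\sqrt k$. Consequently

$$\sqrt k=\|v\|_1\le\sum_t\psi(t)+2\|v1_{\operatorname{supp}x}\|_1\le C(\delta+\ell^{-1/2})\sqrt k,$$

which is false for small $\delta$ and large $\ell$. The theorem follows, with failure probability $O(n^{-4})$. ∎

### 4.2. Proof of Theorem 2.

The multiplier of $D_i$ has modulus at most two. So the residual of $D_iu$ relative to $D_ix$ is at most $2\operatorname{res}(u)$. Also, the trivial ambiguities of $D_ix$ are exactly the vectors $D_i(gx)$.

(i) By Proposition 2.1(ii), Theorem 1 applies to each $D_ix$, and we may use a common $\delta$. Summing over $i$ yields $g_1,\dots,g_d$ with

$$E:=\sum_i\|D_i(u-g_ix)\|_1\le\delta^{-1}\big(\mathrm{TV}(u)-\mathrm{TV}(x)\big)+2dL_*\operatorname{res}(u).$$

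After enlarging $C_0$, it suffices to show that $\mathrm{TV}(u-g_1x)\le CE$. This is immediate if all $g_i$ coincide.

Suppose that $g_i\ne g_1$. Then $D_1D_i(g_1x-g_ix)$ is a nontrivial combination of $O(1)$ members of $\mathcal D$ with bounded integer coefficients. By Lemma 3.2(i) and (ii), its $L^1$ norm is at least $c\sqrt k$. By the triangle inequality, that norm is at most $2E$. Hence

$$\mathrm{TV}(u-g_1x)\le E+2\mathrm{TV}(x)\le E+C\sqrt k\le CE.$$

(ii) Apply Theorem 1 to $y_1$, with the shape $\delta_0$. The characteristic function of $\sum_ty_1(t)$ is nonnegative, so zero is the most likely of its $2n+1$ values. Conditioning therefore raises the failure probability to at most $O(n^{-3})$. ∎

## 5. Conclusions and future works.

For the random images considered here, $L^1$ and anisotropic TV regularization supply all the missing Fourier phases. The number of magnitudes exceeds the number of objects only by a power of $\log(n/k)$.

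Several questions remain open. Our constants are far from practical, and the true density threshold is unknown. Condition (R1) excludes the gradients of general curved shapes, and isotropic TV is not covered. Finally, we have identified the global minimizers of the models, but we have not shown that P³ALM or any efficient method reaches them.

## Appendix A. Proofs.

### A.1. Proof of Proposition 2.1.

The use of coprimality here is familiar from vectorial phase retrieval [15], and odd filters describe the tangent directions in [1].

Identify finitely supported functions with real Laurent polynomials in $Z_1,\dots,Z_d$. These form a unique factorization domain. The equations in (R2) give $h_j=\kappa w_j$ for one rational function $\kappa$ with $\kappa\check\kappa=1$. Those in (R3) give $h_j=\kappa w_j$ with $\check\kappa=-\kappa$.

(i) Condition (R1) is clear. By coprimality, $\kappa$ is a Laurent polynomial. In (R2) it is a unit, and hence equals $\pm Z^b$.

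In (R3), suppose that $\kappa\ne0$. Order $\mathbb Z^d$ by an injective linear functional. Since $\kappa$ is odd, we may reverse the order if necessary so that the largest point $b$ of its support has $\kappa(b)<0$. This point satisfies $b>0$. Then $h_1$ is negative at a point beyond the support of $w_1$. Oddness also gives $\sum_th_1(t)=0$. Hence

$$\mathcal N_1(h_1)=\sum_{t:\,w_1(t)=0}\big(|h_1(t)|-h_1(t)\big)>0,$$

a contradiction.

(ii) The shape $w_j=(1-Z_i)\varphi_j$ equals $1$ on one face, $-1$ on a parallel face, and zero elsewhere. No cancellation occurs in its autocorrelation, so (R1) holds. A common factor of the $\varphi_j$ would give a common divisor of the side lengths in some direction. Hence $\psi=\kappa(1-Z_i)$ is a Laurent polynomial.

In (R2), we have $\psi\check\psi=(1-Z_i)(1-Z_i^{-1})$. Unique factorization gives $\psi=\pm Z^b(1-Z_i)$.

In (R3), evaluation at the origin gives $\langle h_j,w_j\rangle=0$. Since $\operatorname{sign}w_j=w_j$, the condition $\mathcal N_j(h_j)\le0$ forces $h_j=\psi\varphi_j$ to be supported on the two faces. Newton polytopes add under multiplication, so $\psi=\beta+\beta'Z_i$. Oddness of $\kappa$ gives $\beta=\beta'$. For a box with side at least two in direction $i$, the function $(1+Z_i)\varphi_j$ is nonzero between the faces. Thus $\beta=0$. ∎

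### A.2. Proof of Lemma 3.1.

Let $Q$ be a centered cube containing the supports of all the shapes. Put $s_j=\operatorname{sign}(w_j\star w_j)$, which is supported in $2Q$. We always have $\langle s_j,h\star h\rangle\le\|h\|_1^2$, with equality at $h=w_j$ by (R1). Differentiating at $w_j$ gives

$$\langle s_j,h\star w_j+w_j\star h\rangle\le2\|w_j\|_1\,\mathcal N_j(h). \tag{A.1}$$

(i) Write $h=h'+h''$, where $h'$ is the restriction to $3Q$. The left side of (A.1) depends only on this restriction, so $\mathcal N_j(h'_j)\ge-C\Delta$. Since $\mathcal N_j(h_j)=\mathcal N_j(h'_j)+\|h''_j\|_1$, we obtain $\|h''_j\|_1\le C\Delta$ and $\mathcal N_j(h'_j)\le C\Delta$. It follows that

$$\max_{j,l}\|h'_j\star w_l+w_j\star h'_l\|_\infty+\sum_j\mathcal N_j(h'_j)_+\le C\Delta.$$

For large $N$, no wrap-around occurs in this expression. It is a continuous, positively homogeneous function on a fixed finite-dimensional space, and by (R3) it vanishes only at zero. It therefore dominates $c\sum_j\|h'_j\|_1$.

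(ii) Regard $F_j=(p_j,q_j)$ as a function on two disjoint copies of $G$. Call two points *far* if they lie in different copies or their difference is outside $2Q$. Then

$$\|w_j\|_1^2-C\Delta\le\langle s_j,p_j\star p_j+q_j\star q_j\rangle\le\|F_j\|_1^2-\sum_{s,t\text{ far}}|F_j(s)F_j(t)|.$$

Together with the $L^1$ hypothesis, this shows that $\|F_j\|_1=\|w_j\|_1+O(\Delta)$ and that the sum over far pairs is $O(\Delta)$.

Since $\|F_j\|_2^2\ge\|w_j\|_2^2-\Delta$, some entry of $F_j$ has modulus at least $c$. All but $O(\Delta)$ of the mass of $F_j$ lies at points not far from that entry. Since $w_1\star w_l\ne0$, these $J$ clusters lie in the same copy of $G$, at bounded distances from each other.

Replace $(p,q)$ by $(\check q,\check p)$ if necessary, and translate. Then $(p,q)$ is within $O(\Delta)$ of $(F,0)$, where $F$ is supported in a fixed cube and $F_j\star F_l=w_j\star w_l+O(\Delta)$. By compactness and (R2), after a further translation and sign change, $F=w+h$ with $\|h\|_1\to0$ uniformly as $\Delta\to0$.

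By convexity, $\mathcal N_j(h_j)\le\|F_j\|_1-\|w_j\|_1$. Part (i) now gives $\|h\|_1\le C(\Delta+\|h\|_1^2)$, and hence $\|h\|_1\le C\Delta$. ∎

### A.3. Proof of Lemma 3.2.

Part (i) is Bernstein's inequality.

For (ii), apart from at most $2^d$ fixed points of a reflection, the intersection size is a sum of products of two distinct Bernoulli variables. Each variable occurs at most twice. The sum splits into three sums of independent terms, and Chernoff's inequality bounds it by $C(\rho k+\log n)\le C\nu k$.

For (iii), let $y^\circ=y-\mathbb Ey$. Bernstein's inequality gives $\mathbb P(|\widehat{y^\circ}(\chi)|>L)\le Ce^{-cL}$ for every $\chi$. A union bound settles all $L\ge C\log n$. If smaller levels $L\ge\ell^2$ exist, then $\ell^2\le C\log n$, and hence $\rho k\ge\sqrt n$.

The function $y^\circ\mapsto\|(|\widehat{y^\circ}|-L/2)_+\|_{L^2}$ is convex and 1-Lipschitz, with mean at most $Ce^{-cL}$. By Talagrand's inequality [17], such a function of independent variables bounded by $2M/\sqrt k$ exceeds its mean by $s$ with probability at most $Ce^{-cks^2}$. So, with failure probability at most $n^{-10}$,

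$$\mu\{|\widehat{y^\circ}|>L\}\le C\Big(e^{-cL}+\frac{\log n}{k}\Big)\le\rho(2L)^{-100}.$$

Take a union over the remaining levels $L=2^i\ell^2$.

Part (iv) is in the spirit of [18]. Let $\beta_t$ indicate the support of $y$, and let $\omega_t$ be independent signs. Put

$$Z=\sup\Big\{\Big|\sum_t(\beta_t-\rho)|h(t)|\Big|:\ h\in\mathbb R^G,\ \|\hat h\|_{L^{4/3}}\le1\Big\}.$$

For convex nondecreasing $\Psi\geq0$, the contraction principle [12, Theorem 4.12] gives

$$\mathbb E\Psi\Big(\tfrac12\sup_h\Big|\sum_t\omega_t\beta_t|h(t)|\Big|\Big)\le\mathbb E\Psi\Big(\sup_h\Big|\sum_t\omega_t\beta_th(t)\Big|\Big).$$

With symmetrization and Hölder's inequality, this yields $\mathbb E\Psi(Z/4)\le\mathbb E\Psi(\|\widehat{\omega\beta}\|_{L^4})$.

The proof of (iii) applies to the centered vector $\omega\beta/\sqrt k$. So the last norm is at most $2\ell^2\sqrt k$ outside probability $n^{-9}$, and it is always at most $n$. Take $\Psi(s)=(s-2\ell^2\sqrt k)_+$ and apply Markov's inequality. ∎

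### A.4. Proof of Lemma 3.3.

We use Maurey's empirical method [4], as in [16, 8]. Given $\|v\|_1=\sqrt k$, draw $t_1,\dots,t_r$ independently from $|v|/\sqrt k$, and put

$$v'=\frac{\sqrt k}r\sum_{i\le r}\operatorname{sign}(v(t_i))\,\delta_{t_i}.$$

Let $\mathcal V_r$ be the set of all vectors of this form. Hoeffding's inequality and counting give

$$\mathbb P\big(|\hat v'(\chi)-\hat v(\chi)|>L\big)\le4e^{-rL^2/(4k)},\qquad\log|\mathcal V_r|\le r\log\big(e(1+2n/r)\big). \tag{A.2}$$

Condition on $x$, and write $\mu_\Omega(E)=|E\cap\Omega|/m$. We may assume $|\Omega|\le2m$. For $L=2^i\nu\le\sqrt k$ with $i\ge0$, take $r=\lceil k\nu^{-1}L^{-15/8}\rceil$. The probability in (A.2) is then at most $\nu^2L^{-7/4}$.

Consider the sets

$$E(v',\theta)=\big\{\chi:\ \big||\hat x+\theta\hat v'|-|\hat x|\big|>2L\theta\big\},\qquad v'\in\mathcal V_r,\ \theta>0.$$

The quotient $(|\hat x+\theta\hat v'|-|\hat x|)/\theta$ is monotone in $\theta$, so each $v'$ produces $O(n)$ sets. The logarithm of the total number of sets is therefore at most

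$$H=k\nu^{-3}L^{-7/4},\qquad\text{and}\qquad H\ge k^{1/8}.$$

For a fixed set, Chernoff's inequality gives $\mathbb P(\mu_\Omega(E)<\mu(E)/2)\le e^{-m\mu(E)/8}$. Hence, outside probability $e^{-H}$, all these sets satisfy $\mu(E)\le2\mu_\Omega(E)+16H/m$. With high probability this holds at every level.

Given $v$ and $\theta$, average this inequality over the random $v'$. Using (3.1) and $\operatorname{res}(u)\le\nu\theta$, we get

$$\mu\{|e|>3L\}\le2\mu_\Omega\{|e|>L\}+C\nu^2L^{-7/4}\le2\nu^2L^{-2}+C\nu^2L^{-7/4}.$$

Also $|e|\le|\hat v|\le\sqrt k$. Multiplying by $L^{5/3}$ and summing over the levels gives $\int|e|^{5/3}d\mu\le C\nu^{5/3}$. ∎

### A.5. Proof of Lemma 3.4.

**Step 1: a small-ball estimate.** Let $\Gamma$ be a set of $D\le k/(256M^2)$ characters with $\chi\chi'\ne1$ for all $\chi,\chi'\in\Gamma$. Let $|\omega_\chi|=1$ and $b_\chi\in\mathbb R$. We claim that

$$\mathbb P\big(|\Re(\omega_\chi\hat y_j(\chi))-b_\chi|\le\tfrac1{20}\ \text{ for all }\chi\in\Gamma\big)\le2e^{-D/300}. \tag{A.3}$$

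We use characteristic functions, as in [7]. Put $Y_\chi=\Re(\omega_\chi\hat y_j(\chi))$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^\Gamma$, and put

$$X(t)=\sum_{\chi\in\Gamma}\xi_\chi\Re(\omega_\chi\overline{\chi(t)}).$$

Orthogonality gives $n^{-1}\sum_tX(t)^2=\|\xi\|_2^2/2$. For $|s|\le T:=\sqrt k/M$,

$$|\mathbb Ee^{\mathrm isy_j(t)}|^2\le1-2\rho(1-\rho)\,\mathbb E\big(1-\cos(sa/\sqrt k)\big)\le e^{-s^2/(3n)}.$$

Let $\psi(s)=\min(|s|,(T-|s|)_+)$ and $\Phi(\xi)=(n^{-1}\sum_t\psi(X(t))^2)^{1/2}$. Then

$$\mathbb Ee^{-\|Y-b\|_2^2/2}\le\mathbb E_\xi\prod_t\big|\mathbb E_ye^{\mathrm iX(t)y_j(t)}\big|\le\mathbb E_\xi e^{-\Phi^2/6}.$$

The variances of the $X(t)$ are at most $D$ and have average $D/2$. Since $\psi(s)\ge|s|-2s^2/T$,

$$\mathbb E\Phi\ge\sqrt{D/(2\pi)}-D/T\ge\sqrt D/3.$$

The function $\Phi$ is $2^{-1/2}$-Lipschitz, so Gaussian concentration gives $\mathbb P(\Phi<\sqrt D/6)\le e^{-D/36}$. Thus $\mathbb Ee^{-\|Y-b\|_2^2/2}\le2e^{-D/216}$. On the event in (A.3), the integrand is at least $e^{-D/800}$. This proves (A.3).

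**Step 2: a union bound at each level.** Let $L=2^i\ell^{64}\le\sqrt k$ with $i\ge0$, and put

$$r=\lceil kL^{-7/4}\rceil,\qquad D=\lfloor kL^{-3/2}\rfloor,\qquad W^2=\sum_j|\hat w_j|^2.$$

For each $v'\in\mathcal V_r$, take one character from each nonreal conjugate pair in $\{|\hat v'|>L/2\}$. Divide the chosen characters in a fixed way into blocks of size $D$, leaving fewer than $D$ over.

Let $\Gamma$ be a subset of a block that omits at most $L^{-1/32}D$ of its elements and on which $W>0$. Put $\beta=\max_\Gamma|\hat v'|/W$. Let $\theta'$ be a multiple of $1/(L\beta)$ in $[0,L/\beta]$. Consider the event

$$\Big|2\Re\big(\overline{\hat x}\,\hat v'/|\hat v'|\big)+\theta'|\hat v'|\Big|\le\frac W{10\sqrt J}\quad\text{on }\Gamma. \tag{A.4}$$

For some $j$, we have $|\hat w_j|\ge W/\sqrt J$ on at least $|\Gamma|/J$ of these characters. Condition on the other $y_l$ and apply (A.3). The event (A.4) then has probability at most $2e^{-cD}$.

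The logarithm of the number of these events is at most

$$CkL^{-7/4}(\ell+\log L)+CDL^{-1/32}\log L+C\log n.$$

This is less than $cD/2$, because $L\ge\ell^{64}$ and $D\ge k^{1/4}/2$. So, with high probability, no event (A.4) occurs at any level.

**Step 3: a tail bound.** Let $v,\theta,e$ be as in the lemma. By (A.2), choose $v'\in\mathcal V_r$ with $\mu\{|\hat v-\hat v'|>L^{15/16}\}\le\rho L^{-2}$. Call $\chi$ *bad* if $\chi=1$ or one of the following holds:

$$|\hat v-\hat v'|>L^{15/16},\qquad|e|>L^{15/16},\qquad\max_j|\hat y_j|>L^{1/32}.$$

By Markov's inequality and Lemma 3.2(iii), the bad characters have measure at most $C\nu L^{-25/16}$.

At a good character with $|\hat v'|>L/2$, we have $|\hat v|\ge L/4$ and $|e|\le4L^{-1/16}|\hat v|$. The triangle inequality $\theta|\hat v|\le2|\hat x|+\theta e$ then gives

$$\theta|\hat v|\le4|\hat x|\le4\sqrt J\,L^{1/32}W.$$

In particular $W>0$ there. Divide the identity

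$$2\Re(\overline{\hat x}\hat v)+\theta|\hat v|^2=e\,(2|\hat x|+\theta e)$$

by $|\hat v|$, and replace $\hat v$ by $\hat v'$. This gives

$$\Big|2\Re\big(\overline{\hat x}\,\hat v'/|\hat v'|\big)+\theta|\hat v'|\Big|\le CL^{-1/16}|\hat x|\le CL^{-1/32}W.$$

Suppose that a block has at most $L^{-1/32}D$ bad characters, and let $\Gamma$ consist of its good ones. Then $\theta\beta\le L$. Rounding $\theta$ to a value $\theta'$ adds an error of at most $W/L$, so (A.4) occurs, which we have excluded.

Hence every block has more than $L^{-1/32}D$ bad characters, and the blocks have total measure at most $C\nu L^{-49/32}$. Adding their conjugates and the leftover, real and bad characters, we obtain

$$\mu\{|\hat v|>L\}\le C\nu L^{-3/2}. \tag{A.5}$$

By monotonicity and $|\hat v|\le\sqrt k$, this holds for all $L\ge\ell^{64}$.

**Step 4: the cutoff.** Take $L=1/\eta$ and $r=\lceil kL^{-7/4}\rceil$. Let $\mathcal F$ consist of those sets

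$$A=\{1\}\cup E\cup\{|\hat v'|>2L\},\qquad v'\in\mathcal V_r,\quad|E|\le r,$$

that are closed under conjugation and have measure at most $\nu$. Then $\log|\mathcal F|\le Cr\log(en/r)\le\eta k$.

Given $v$, choose $v'$ as in Step 3 and put $E=\{|\hat v-\hat v'|>L^{15/16}\}$. By (A.5), $\mu(A)\le C\nu L^{-3/2}$, so $A\in\mathcal F$. On $B$ we have $|\hat v|\le3L$. Using (A.5) again,

$$\int_B|\hat v|^8d\mu\le\ell^{512}+C\nu L^8\le(2\ell^{64})^8,\qquad\int_A|\hat v|^{4/3}d\mu\le C\nu L^{-1/6}\le\nu.\qquad∎$$

### A.6. Proof of Lemma 3.5.

We have $\|v_A\|_1\le C\sqrt k+R\sqrt n$. Lemma 3.2(iv) then gives $\|v_A1_{\operatorname{supp}y}\|_1\le\gamma^9\sqrt k$. Summing over $\mathcal I$ bounds $\|v_A1_{S_*}\|_1$ by $\gamma^7\sqrt k$.

By Lemma 3.2(ii), $|S_*|\le C\gamma^{36}k$. Cauchy–Schwarz gives the required bounds for $v_B$ and $y$ on $S_*$. Finally, the sets $S_y$ are disjoint, so

$$\sum_{y\in\mathcal I}|\langle v_B,y\rangle|\le\frac M{\sqrt k}\sum_{y\in\mathcal I}\|v1_{S_y}\|_1+O(\gamma^5)\le C.\qquad∎$$

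### A.7. Proof of Lemma 3.6.

Fix one of the $4J^2$ choices of $(y,y')$. Introduce independent signs $\omega_t$. Put $y_j^\pm(t)=y_j(t)(1\pm\omega_t)/2$, and define $\check y_j^\pm$ by reflection. Given the signs, $y^+$ and $y'^-$ are independent.

**Step 1: short descriptions predict few locations.** Let $h=1/(\eta\sqrt k)$. Consider all functions

$$\Phi=U*U'*(y'^-)_B-U*\pi_B-U'*\pi'_B \tag{A.6}$$

with the following ingredients:

- $A\in\mathcal F$, with complement $B$;
- $U,U'\in h\mathbb Z^G$, with $L^1$ norms at most $100C_1\sqrt k$;
- $\pi,\pi'\in n^{-1}\mathbb Z^G$, with $O(1/\gamma)$ nonzero entries and $L^1$ norms $O(1)$, the constants being those of (3.3).

The vectors $U/h$ and $U'/h$ are integral with $L^1$ norm $O(\eta k)$. By (3.1), there are at most $\exp(C\eta k\ell)$ such functions. The family is determined by the signs and $y'^-$.

Let $E_\Phi=\{t:|\Phi(t)|>\eta/\sqrt k\}$ and $r=\lceil\sqrt\eta\,k\rceil$. If $|E_\Phi|\le k/\sqrt\rho$, then the conditional probability that $E_\Phi$ contains at least $r$ points of $\operatorname{supp}y^+$ is at most

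$$(e\sqrt\rho\,k/r)^r\le\exp(-\sqrt\eta\,k\ell/4).$$

A union bound shows that, outside probability $n^{-10}$,

$$|E_\Phi|\le k/\sqrt\rho\quad\Longrightarrow\quad|E_\Phi\cap\operatorname{supp}y^+|\le\sqrt\eta\,k\qquad\text{for every }\Phi. \tag{A.7}$$

By Fubini's theorem and Markov's inequality, with high probability the vectors $y_j$ are such that (A.7) holds for at least $90\%$ of the signs. Fix such vectors. From here on, $A$, $v$ and $v'$ are arbitrary and fixed.

**Step 2: choice of the signs.** Put $K=v_B*\check v'_B$. The left side of (3.4) is

$$I=\langle K*y',y\rangle=\sum_{s,t}y(s)y'(t)K(s-t).$$

By Hölder's inequality, $\|K\|_2\le R^2$, and both $\|K*y'\|_2$ and $\|\check K*y\|_2$ are at most $R^3$.

The quantity $4\langle K*y'^-,y^+\rangle$ is a polynomial of degree two in the signs. Since $\|y\|_\infty,\|y'\|_\infty\le M/\sqrt k$, its variance is $O(R^6/k)$. Its mean is $I$ minus the terms in which $y(s)$ and $y'(t)$ carry the same sign variable.

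If $y$ and $y'$ have the same orientation, those terms sum to $\langle y,y'\rangle K(0)$. Otherwise they sum to $\sum_sy(s)y'(-s)K(2s)=O(R^2/\sqrt k)$, while $\langle y,y'\rangle K(0)=O(\nu R^2)$. In both cases, for at least $99\%$ of the signs,

$$I=\langle y,y'\rangle\langle v_B,v'_B\rangle+4\langle K*y'^-,y^+\rangle+O(\gamma). \tag{A.8}$$

By Hoeffding's inequality, for at least $99\%$ of the signs,

$$\big\|c_{\phi^\pm}[V]-\tfrac12c_\phi[V]\big\|_\infty\le CR\sqrt{\frac{\log n}k}\le\gamma^2\qquad\text{for }\phi\in\{y_j,\check y_j\},\ V\in\{v,v'\}. \tag{A.9}$$

Put $Y=(y'^-)_B$. By Lemma 3.2(iii) and the inequalities of Khintchine and Markov, $\|\hat Y\|_{L^4}\le R$ for at least $99\%$ of the signs. Fix signs for which this bound and (A.7)–(A.9) all hold.

**Step 3: removing the main terms.** Write $V=v$ and $V'=\check v'$, so that $K*y'^-=V*V'*Y$. Round the reflection of $\frac12p_{y'}[v']$ toward zero to a vector $\pi\in n^{-1}\mathbb Z^G$. Round $\frac12p_{\check y'}[v]$ to $\pi'$ in the same way. Put

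$$F=V'*Y-\pi_B,\qquad F'=V*Y-\pi'_B,\qquad\Psi=V*V'*Y-V*\pi_B-V'*\pi'_B.$$

Here $V'*Y$ is the reflection of $c_{y'^-}[v']$, and $V*Y=c_{\check y'^-}[v]$. Also $\|\pi_A\|_\infty\le\mu(A)\|\pi\|_1\le C\nu$, and likewise for $\pi'$. So (A.9) and Hölder's inequality give

$$\|F\|_\infty,\|F'\|_\infty\le\gamma,\qquad\|F\|_2,\|F'\|_2\le CR^2,\qquad\|\Psi\|_2\le CR^3.$$

By (A.9) and (3.3),

$$4\langle V*\pi_B,y^+\rangle=4\langle c_{y^+}[v],\check\pi\rangle=\langle p_y[v],p_{y'}[v']\rangle+O(\gamma),$$

$$4\langle V'*\pi'_B,y^+\rangle=4\langle\pi',c_{\check y^+}[v']\rangle=\langle p_{\check y'}[v],p_{\check y}[v']\rangle+O(\gamma).$$

In view of (A.8), it remains to show that $\langle\Psi,y^+\rangle=O(\varepsilon)$.

**Step 4: random rounding.** Round each coordinate of $V$ and $V'$, independently and without bias, to an adjacent multiple of $h$. Call the results $U=V+\xi$ and $U'=V'+\xi'$. Then $\mathbb E\|U\|_1=\|V\|_1$.

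The variance $\varsigma(t)$ of $\xi(t)$ is at most $\min(h|V(t)|,h^2)$. Hence

$$\|\varsigma\|_1\le C/\eta,\qquad\|\varsigma\|_2\le C\eta^{-3/2}k^{-1/2}.$$

The same statements hold for $U'$ and the variance $\varsigma'$ of $\xi'$. With $\Phi$ as in (A.6),

$$\Phi-\Psi=\xi*F+\xi'*F'+\xi*\xi'*Y.$$

The three terms are uncorrelated, so pointwise

$$\mathbb E(\Phi-\Psi)^2=\varsigma*F^2+\varsigma'*F'^2+\varsigma*\varsigma'*Y^2.$$

Summing over $G$ gives $\mathbb E\|\Phi-\Psi\|_2^2\le CR^4/\eta^2$.

The error is much smaller on $S=\operatorname{supp}y$. For any $\phi\ge0$, Lemma 3.2(i) and (ii) give $\|1_S*\check\phi\|_2^2\le2k\|\phi\|_2^2+C\nu k\|\phi\|_1^2$. Therefore

$$\sum_{t\in S}(\varsigma*\phi)(t)=\langle\varsigma,1_S*\check\phi\rangle\le C\eta^{-3/2}\big(\|\phi\|_2+\sqrt\nu\,\|\phi\|_1\big),$$

and likewise for $\varsigma'$. For $\phi=F^2$ or $F'^2$, we have $\|\phi\|_2\le C\gamma R^2$ and $\|\phi\|_1\le CR^4$. For $\phi=\varsigma'*Y^2$, we have $\|\phi\|_2\le C\eta^{-3/2}k^{-1/2}$ and $\|\phi\|_1\le C/\eta$. Since $\gamma=\eta^3$, it follows that

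$$\mathbb E\|(\Phi-\Psi)1_S\|_2^2\le\eta.$$

By Markov's inequality, some outcome of the rounding gives a function $\Phi$ in the family of Step 1 with

$$\|\Phi\|_2\le CR^3/\eta,\qquad\|(\Phi-\Psi)1_S\|_2\le C\sqrt\eta.$$

Then $|E_\Phi|\le CR^6\eta^{-4}k\le k/\sqrt\rho$, so (A.7) gives $\|y^+1_{E_\Phi}\|_2\le M\eta^{1/4}$. Splitting the inner product over $E_\Phi$ and its complement,

$$|\langle\Psi,y^+\rangle|\le\|\Psi\|_2\|y^+1_{E_\Phi}\|_2+\frac\eta{\sqrt k}\|y\|_1+\|y\|_2\|(\Phi-\Psi)1_S\|_2\le CR^3\eta^{1/4}\le\varepsilon.\qquad∎$$
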